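# On the Learning Curves of Finite-Width Neural Tangent Models in Polynomial Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearizing a two-layer network with $N$ neurons in its hidden weights gives the neural tangent model, a linear model with $Nd$ parameters in dimension $d$. For general activations, its approximation error is known when $Nd$ stays away from the integer powers of $d$, and its test error is known when $Nd$ far exceeds the sample size $n$. We determine what happens at the transitions. For inputs on the sphere and a class of Lipschitz activations that includes ReLU, we compute the limiting approximation error at every critical width $Nd\asymp d^\ell$, $\ell\ge2$. We also compute the limiting test error of ridge regression in all polynomial scalings with $n,Nd\gg d$, including the interpolation threshold $n\asymp Nd$. For $\ell\ge3$, the answer is governed by the Marchenko–Pastur law, as it is for independent random features. For $\ell=2$, it is governed by the classical convolution of two such laws, which gives a strictly larger approximation error.

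## 1 Introduction

A wide neural network whose weights move little during training behaves like its first-order expansion at initialization (Jacot et al., 2018; Chizat et al., 2019). For a two-layer network with $N$ neurons, expanding in the output weights gives the random features (RF) model, with $N$ parameters. Expanding in the hidden weights gives the neural tangent (NT) model, with $p=Nd$ parameters.

Exact high-dimensional learning curves are available for RF. Less is known about NT, whose features are dependent because each neuron contributes $d$ of them. Two transitions have been located. With infinite data, the model acquires the polynomials of degree $\ell$ as $p$ crosses $d^\ell$ (Ghorbani et al., 2021). With $n$ samples, it becomes able to interpolate as $p$ crosses $n$, up to logarithmic factors (Montanari & Zhong, 2022). Apart from the case of a quadratic activation with infinite data, the error at these transitions has, to our knowledge, remained open.

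In this paper, we compute it. This also tests a principle drawn from the non-critical case, namely that NT and RF approximate equally well at equal parameter counts (Ghorbani et al., 2021; Misiakiewicz & Montanari, 2023).

**Main contributions.** We obtain the exact approximation error at every critical width (Section 4). At degrees $\ell\ge3$, the $Nd$ tangent features have the limiting spectrum of $Nd$ independent ones. At degree $2$ they do not, and the principle fails. We then obtain the exact test error of NT ridge regression for all polynomial scalings with $n,p\gg d$ (Section 5). As the penalty vanishes, the limiting curve has a double-descent peak at exactly $Nd=n$.

The proofs control the dependence between features through two bounds on Dirichlet energies, one in the weights and one in the input. No Gaussian equivalence is assumed.

## 2 Related work

Ghorbani et al. (2021) show that, for $d^{\ell-1+\delta}\le N\le d^{\ell-\delta}$, the NT model fits precisely the part of the target of degree at most $\ell$. Ghorbani et al. (2019) treat $N\asymp d$ for Gaussian inputs when both activation and target are quadratic. Our results cover all the critical widths, with non-polynomial activations and general targets.

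Montanari & Zhong (2022) prove that NT regression is close to its infinite-width kernel limit once $Nd$ exceeds $n$ by a polylogarithmic factor. Adlam & Pennington (2020) compute the test error when $n\asymp N\asymp d$, where again $Nd\gg n$. Benigni & Paquette (2025) find the limiting spectrum of the empirical NT kernel matrix when $N\asymp d$ and $n\asymp Nd$, which is the closest precedent for the case $\ell=2$ of Theorem 1. We study prediction errors, and allow every polynomial width.

Mei & Montanari (2022) and Hu et al. (2024) give exact RF learning curves in the proportional and polynomial regimes. Misiakiewicz (2022) and Xiao et al. (2022) do so for kernels. In these works the Marchenko–Pastur law comes from independent rank-one terms, whereas our terms have rank $d$. Our formula for the test error has the shape familiar from ridge regression (Hastie et al., 2022; Misiakiewicz & Saeed, 2024). Its proof uses the quadratic-form method of Bai & Zhou (2008) and a leave-one-out stability argument as in Bousquet & Elisseeff (2002).

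Alexander & Hirschowitz (1995) show that generic tangent spaces to the variety of $\ell$-th powers span a space of the expected dimension when $\ell\ge3$, with finitely many exceptions. This fails for $\ell=2$. Theorem 1 is a spectral counterpart of that dichotomy. Charlesworth & Collins (2021) describe a related phenomenon: independent random matrices acting on overlapping tensor factors become free, while those acting on disjoint factors are classically independent.

## 3 Preliminaries

### 3.1 Notations

The input $x$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and $L^2$ is the corresponding Hilbert space. We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The space $V_k$ of spherical harmonics of degree $k$ has dimension $D_k\sim d^k/k!$, and $P_k$ is the orthogonal projection onto it.

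**Hermite coefficients.** Let $\sigma$ be the activation and $\tau=\sigma'$. With $h_k$ the orthonormal Hermite polynomials and $Z\sim\mathcal N(0,1)$, set $\mu_k=\mathbb E[\tau(Z)h_k(Z)]$.

**Marchenko–Pastur law.** We denote by $\pi_\psi$ the Marchenko–Pastur law with mean $\psi$. For $z>0$, its transform $v=\int(u+z)^{-1}d\pi_\psi(u)$ is the unique positive solution of
$$zv+\frac{\psi v}{1+v}=1.\tag{1}$$

**Asymptotics.** Limits are taken as $d\to\infty$. Limits of random variables are in probability unless stated otherwise.

### 3.2 Finite-width neural tangent model

Let $w_1,\dots,w_N$, the rows of $W$, be iid uniform on the unit sphere, and let $p=Nd$. The NT model consists of the functions
$$f_a(x)=\langle a,\varphi(x)\rangle:=\frac1{\sqrt p}\sum_{j=1}^N\langle a_j,x\rangle\,\tau(\langle w_j,x\rangle),\qquad a=(a_1,\dots,a_N)\in\mathbb R^p.$$

### 3.3 Ground truth and error metrics

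The target $f_\star\in L^2$ is deterministic and may depend on $d$. The data are $n$ iid pairs with $y_i=f_\star(x_i)+\epsilon_i$, independent of $W$. The noise is independent of the inputs and has a fixed law with mean $0$ and variance $\eta^2$. For a fixed $\lambda>0$, let $\hat a$ minimize $\sum_i(y_i-f_a(x_i))^2+\lambda\|a\|^2$, and put $\hat f=f_{\hat a}$. We study
$$\varepsilon_{\rm app}=\inf_a\|f_a-f_\star\|^2,\qquad \varepsilon_{\rm test}=\|\hat f-f_\star\|^2.$$

**Polynomial regimes.** Put $m=p$ when studying $\varepsilon_{\rm app}$, and $m=\min(n,p)$ when studying $\varepsilon_{\rm test}$. We assume that, for an integer $\ell\ge2$,
$$m/d^{\ell-1}\to\infty,\qquad m=O(d^\ell),\qquad p/D_\ell\to\psi\in[0,\infty].\tag{2}$$
With finite data, we also assume
$$n\le d^{O(1)},\qquad n/D_\ell\to\vartheta\in[0,\infty],\qquad p/n\to\omega\in[0,\infty].\tag{3}$$
Every polynomially growing sequence with $n,p\gg d$ has a subsequence of this form. Note that (2) forces $N\to\infty$.

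## 4 Results for the approximation error

### 4.1 Assumptions and key quantities

The following conditions are in force throughout.

**Condition 1.** The activation is Lipschitz and not affine. We fix $b$ with $\tau^2\le b$.

**Condition 2.** Each degree $k<\ell$ is either *learnable*, meaning $\mu_{|k-1|}\ne0$, or *absent*, meaning that $P_kf_a=0$ for all $d$, $W$ and $a$.

ReLU satisfies Condition 2 for every $\ell$. It has $\mu_k\neq0$ for $k=0$ and for odd $k$. The odd degrees $k\ge3$ are absent, because each $f_a$ is a linear function plus an even one.

Write $f_\star=f_{\rm lo}+P_\ell f_\star+f_{\rm hi}$, where $f_{\rm lo}$ collects the learnable degrees below $\ell$.

**Condition 3.** We have $\|f_\star\|=O(1)$, $\|P_\ell f_\star\|^2\to\beta_\ell$ and $\|f_{\rm hi}\|^2\to\beta_{\rm hi}$.

**Definition 1.** Let $\chi=\mu_{\ell-1}^2$ and $\zeta=\sum_{k\ge\ell}\mu_k^2$. For $0<\psi<\infty$ and $z>0$, let
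$$\nu=\begin{cases}\pi_{\psi/2}*\pi_{\psi/2},&\ell=2,\\ \pi_\psi,&\ell\ge3,\end{cases}\qquad g(z)=\frac1\psi\int\frac{\chi u}{\chi u+z}\,d\nu(u),$$
where $*$ is classical convolution. For $\psi=0$, let $\nu=\delta_0$ and $g(z)=\chi/(\chi+z)$.

A bounded nonconstant function is not a polynomial, so $\zeta>0$.

### 4.2 Spectrum of the tangent features

Identify $V_\ell$ isometrically with the traceless symmetric tensors of order $\ell$, and let $\Pi$ be the orthogonal projection of $(\mathbb R^d)^{\otimes\ell}$ onto them. To leading order, the degree-$\ell$ features of a neuron $w$ are $\mu_{\ell-1}$ times the columns of
$$\Psi_w:\mathbb R^d\to V_\ell,\qquad \Psi_wa=\sqrt\ell\;\Pi\big(a\otimes w^{\otimes(\ell-1)}\big).$$

**Theorem 1.** *If $Nd/D_\ell\to\psi\in(0,\infty)$, the empirical eigenvalue distribution of $S=\sum_{j}\Psi_{w_j}\Psi_{w_j}^\top$ converges weakly to $\nu$, in probability.*

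### 4.3 Approximation error at critical widths

**Theorem 2.** *In the regime (2),*
$$\varepsilon_{\rm app}\longrightarrow\varepsilon_\infty:=\beta_{\rm hi}+\beta_\ell\int\frac{\zeta}{\zeta+\chi u}\,d\nu(u).$$

Thus the higher Hermite coefficients act as a ridge penalty on degree $\ell$. For $\ell\ge3$ and $\chi>0$, equation (1) evaluates the integral as
$$\tfrac12\Big(1-\psi-z+\sqrt{(1-\psi-z)^2+4z}\Big),\qquad z=\zeta/\chi.$$

**The case of degree two.** For ReLU with $N/d\to\rho\in(0,\infty)$, the integral equals $\mathbb E[z/(z+X+Y)]$, where $z=\pi/2-1$ and $X,Y$ are independent with law $\pi_\rho$. This is worse than what independent features would give.

**Corollary 1.** *If $\ell=2$, $\chi>0$ and $0<\psi<\infty$, the integral in Theorem 2 is strictly larger than the same integral against $\pi_\psi$.*

## 5 Results for the test error

**Definition 2.** For $\kappa>0$, define $F(\kappa)$ and $r(\kappa)$ as follows. If $\omega<\infty$, which implies $\psi<\infty$, put $z=\zeta+\omega\kappa$ and
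$$F(\kappa)=\omega\,\frac{\zeta+\omega\kappa\,g(z)}{z},\qquad r(\kappa)=1-\psi g(z).$$
If $\omega=\infty$, which implies $\vartheta<\infty$, put
$$F(\kappa)=\frac\zeta\kappa+\frac{\chi}{\kappa+\vartheta\chi},\qquad r(\kappa)=\frac{\kappa}{\kappa+\vartheta\chi}.$$
In both cases, let $\mathcal E(\kappa)=\eta^2+\beta_{\rm hi}+\beta_\ell\,r(\kappa)$.

**Theorem 3.** *Assume (2) and (3), and that $f_\star(x)^2$ is uniformly integrable as $d$ varies. For each $\lambda>0$, the equation*
$$\lambda/\kappa+F(\kappa)=1\tag{4}$$
*has a unique solution $\kappa>0$, and*
$$\eta^2+\varepsilon_{\rm test}\longrightarrow\mathcal R(\lambda):=\frac{\mathcal E(\kappa)-\kappa\,\mathcal E'(\kappa)}{1-F(\kappa)-\kappa F'(\kappa)}.$$

For $\omega=\infty$, this is the learning curve of the infinite-width kernel. With a positive penalty, $Nd/n\to\infty$ therefore suffices to reach it, with no logarithmic factor. For $\omega=0$, the test error tends to $\varepsilon_\infty$.

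**Double descent.** Between these two extremes lies the interpolation peak.

**Corollary 2.** *Let $\lambda\downarrow0$.*

*(A) If $\omega<1$, then $\mathcal R(\lambda)\to(\eta^2+\varepsilon_\infty)/(1-\omega)$.*

*(B) If $\omega=1$ and $\eta^2+\varepsilon_\infty>0$, then $\mathcal R(\lambda)\to\infty$.*

*(C) If $1<\omega<\infty$ and $\psi=0$, then $\mathcal R(\lambda)\to(\eta^2+\varepsilon_\infty)\,\omega/(\omega-1)$.*

## 6 Concluding remarks

We have determined the limiting errors of the NT model at its critical widths and across its interpolation threshold. The dependence among the features of a neuron is visible in the limit only when $N\asymp d$.

Corollary 2 takes $\lambda\downarrow0$ after $d\to\infty$. We do not prove that these limits can be exchanged, so the exactly unregularized estimator is not covered. Anisotropic inputs and deeper networks are also left open.

# Appendix

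## A Technical proofs

### A.1 Standard tools

We use the following facts on spherical harmonics (Atkinson & Han, 2012; Ghorbani et al., 2021). The spaces $V_k$ are inequivalent irreducible representations of $SO(d)$, and $D_k$ increases with $k$. Multiplication by a coordinate maps $V_k$ into $V_{k-1}\oplus V_{k+1}$. Let $\mathsf G_k$ be the Gegenbauer polynomials, normalized by $\mathsf G_k(1)=1$. The kernel $\mathsf G_k(\langle x,x'\rangle/d)$ represents the operator $P_k/D_k$, and
$$t\,\mathsf G_k(t)=\frac{k}{2k+d-2}\mathsf G_{k-1}(t)+\frac{k+d-2}{2k+d-2}\mathsf G_{k+1}(t).\tag{5}$$

Let $q_k$ be the orthonormal polynomials for the law of $\langle w,x\rangle$. Then $q_k(\langle w,\cdot\rangle)\in V_k$, and
$$\mathbb E_w[q_j(\langle w,x\rangle)q_k(\langle w,x'\rangle)]=\delta_{jk}\mathsf G_k(\langle x,x'\rangle/d).$$
The law of $\langle w,x\rangle$ tends to $\mathcal N(0,1)$ in total variation and in all moments. Hence $q_k\to h_k$ coefficientwise, and expectations of fixed measurable functions of polynomial growth converge.

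We also use three kinds of inequality.

- **Poincaré.** On the unit sphere, $\operatorname{Var}h\le\mathbb E\|\nabla h\|^2/(d-1)$. On $SO(d)$, a function that is $L$-Lipschitz in Frobenius norm has variance $O(L^2/d)$ (Meckes, 2019).
- **Efron–Stein.** If $X$ is a function of independent variables and $X_j$ does not depend on the $j$th, then $\operatorname{Var}X\le\sum_j\mathbb E(X-X_j)^2$ (Boucheron et al., 2013).
- **Hypercontractivity.** A polynomial $u$ of degree at most $K$ satisfies $\mathbb E\,u(x)^4\le C_K\|u\|^4$, with $C_K$ independent of $d$ (Beckner, 1992).

### A.2 Decomposition of the Gram matrix

Define $\Phi_w:\mathbb R^d\to L^2$ by $\Phi_wa=\langle a,x\rangle\tau(\langle w,x\rangle)$, and note that $\Phi_w^*\Phi_w\preceq bI$. Put
$$\Phi=[\Phi_{w_1},\dots,\Phi_{w_N}],\qquad \Gamma=\Phi^*\Phi,\qquad \Gamma_k=\Phi^*P_k\Phi,\qquad T=\Phi\Phi^*/p.$$
The matrices $\Gamma_{>k}$ and $\Gamma_{<k}$ are the corresponding sums. The feature covariance $\Sigma=\mathbb E_x[\varphi\varphi^\top]=\Gamma/p$ has the same nonzero eigenvalues as $T$.

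**Lemma 1.** *There are deterministic $\gamma_k\ge0$ such that $\|P_k\Phi_w\|_F^2=d\gamma_k$ for every $w$, and $\mathbb ET=\sum_k\Lambda_kP_k$ with $\Lambda_k=\gamma_k/D_k$. They satisfy*
$$d\gamma_0\to\mu_1^2,\qquad\gamma_k\to\mu_{k-1}^2\quad(k\ge1),\qquad b\ge\sum_k\gamma_k\to\sum_k\mu_k^2.$$
*Moreover, $\mathbb E\|T\|^2\to0$.*

*Proof.* Expand $\tau=\sum_k\xi_kq_k$, so that $\xi_k\to\mu_k$. With $t=\langle x,x'\rangle/d$, the kernel of $\mathbb ET$ is $t\sum_k\xi_k^2\mathsf G_k(t)$. By (5), it equals $\sum_k\gamma_k\mathsf G_k(t)$, where $\xi_{-1}=0$ and
$$\gamma_k=\frac{k+d-3}{2k+d-4}\,\xi_{k-1}^2+\frac{k+1}{2k+d}\,\xi_{k+1}^2.\tag{6}$$
The norm $\|P_k\Phi_w\|_F^2$ does not depend on $w$, so it equals its mean $d\gamma_k$. Summing gives $\sum_k\gamma_k=\mathbb E\,\tau(\langle w,x\rangle)^2$, and the limits follow. Finally, separating equal and distinct neurons gives
$$\mathbb E\operatorname{tr}T^2\le b^2/p+\sum_k\gamma_k^2/D_k\le b^2/p+\gamma_0^2+b^2/d\to0.\qquad\square$$

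**Lemma 2 (High degrees).** *Fix $K\ge1$. The $j$th diagonal $d\times d$ block of $\Gamma_{>K}$ is*
$$\zeta_K(I-w_jw_j^\top)+\zeta_K'w_jw_j^\top,$$
*with deterministic $\zeta_K,\zeta_K'\in[0,b]$. As $d\to\infty$, both numbers have positive limits, and these limits tend to $0$ as $K\to\infty$. The limit of $\zeta_K$ is $\sum_{k\ge K}\mu_k^2$. The matrix $O_K$ formed by the off-diagonal blocks satisfies*
$$\mathbb E\|O_K\|_F^2\le b^2p^2/D_{K+1}.$$

*Proof.* The block commutes with every orthogonal matrix fixing $w_j$, which gives its form. Its trace is $d\sum_{k>K}\gamma_k$, so Lemma 1 gives the limit of $\zeta_K$. Also
$$\zeta_K'=\|P_{>K}\Phi_ww\|^2\to\sum_{k>K}\big(\mathbb E[Z\tau(Z)h_k(Z)]\big)^2.$$
Since $\tau$ is bounded and nonconstant, neither $\tau(t)$ nor $t\tau(t)$ is a polynomial. Both limits are therefore positive. For $i\ne j$, independence gives
$$\mathbb E\|\Phi_{w_i}^*P_{>K}\Phi_{w_j}\|_F^2=d^2\sum_{k>K}\gamma_k^2/D_k\le b^2d^2/D_{K+1}.\qquad\square$$

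**Lemma 3 (Critical degree).** *Uniformly in $w$, we have $\|\Psi_w\|_F^2=(1+o(1))d$ and $\|P_\ell\Phi_w-\mu_{\ell-1}\Psi_w\|_F^2=o(d)$.*

*Proof.* Let $\Phi_w^{(k)}$ be $\Phi_w$ with $\tau$ replaced by $q_k$. Then
$$P_\ell\Phi_w=\xi_{\ell-1}P_\ell\Phi_w^{(\ell-1)}+\xi_{\ell+1}P_\ell\Phi_w^{(\ell+1)}.$$
Formula (6), applied to $q_{\ell\mp1}$, gives $\|P_\ell\Phi_w^{(\ell-1)}\|_F^2=(1+o(1))d$ and $\|P_\ell\Phi_w^{(\ell+1)}\|_F^2=O(1)$.

For a tensor $A$ of order $\ell$, we have $P_\ell\langle A,x^{\otimes\ell}\rangle=\langle\Pi A,x^{\otimes\ell}\rangle$. The squared norm of this function is
$$\frac{\ell!\,d^\ell}{d(d+2)\cdots(d+2\ell-2)}\,\|\Pi A\|_F^2,$$
which fixes the identification used in Section 4.2. Only the leading term of $q_{\ell-1}$ contributes to degree $\ell$, and its coefficient tends to $((\ell-1)!)^{-1/2}$. Hence $P_\ell\Phi_w^{(\ell-1)}=c_d\Psi_w$ for a scalar $c_d\to1$. Both claims follow. $\square$

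### A.3 Bounds on the population resolvent

For $s>0$ let $Q_s=s(T+s)^{-1}$, and let $Q_0$ be the projection onto $\ker T$. Then $Q_s$ increases with $s$, lies between $0$ and $I$, and $\varepsilon_{\rm app}=\langle f_\star,Q_0f_\star\rangle$. Put $\rho_k(s)=\operatorname{tr}(P_kQ_s)/D_k$. By rotation invariance and Schur's lemma,
$$\mathbb EQ_s=\sum_k\mathbb E[\rho_k(s)]\,P_k.\tag{7}$$

The next lemma is a sampling bound in the spirit of Bach (2017).

**Lemma 4.** *For all $k$ and $s>0$,*
$$\frac{s}{s+\Lambda_k}\le\mathbb E\rho_k(s)\le\frac{s+b/p}{s+b/p+\Lambda_k}.$$

*Proof.* Let $v\in V_k$ be a unit vector. The lower bound follows from $\langle v,Q_sv\rangle\ge s/(s+\langle v,Tv\rangle)$ and Jensen's inequality.

For $u\ge0$ and real $c$, we have $s/(s+u)\le(1-cu)^2+sc^2u$. The operator $T$ is an average of $N$ iid positive operators of norm at most $b/d$, so $\mathbb E\|Tv\|^2\le\Lambda_k^2+b\Lambda_k/p$. Hence
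$$\mathbb E\langle v,Q_sv\rangle\le1-2c\Lambda_k+c^2\Lambda_k(\Lambda_k+b/p+s).$$
Take $c=1/(\Lambda_k+b/p+s)$. $\square$

### A.4 Quadratic forms in the features

**Lemma 5.** *We have $\mathbb E_W\sup_{\|A\|\le1}\mathbb E_x\big|\varphi(x)^\top A\varphi(x)-\operatorname{tr}(\Sigma A)\big|\to0$.*

*Proof.* Fix $\delta>0$. Choose a smooth $\tilde\tau$ with bounded derivative, $\tilde\tau^2\le b$ and $\mathbb E(\tau-\tilde\tau)^2(Z)\le\delta^2$. Let $\tilde\varphi$ be its feature map. Both feature vectors have norm at most $\sqrt b$, and $\mathbb E_x\|\varphi-\tilde\varphi\|^2\le\delta^2+o(1)$. Replacing $\varphi$ by $\tilde\varphi$, in the form and in its mean, therefore changes the quantity by at most $4\sqrt b\,\delta+o(1)$.

The Jacobian $J$ of $\tilde\varphi$ sends $v$ to the vector with blocks
$$p^{-1/2}\big(\tilde\tau(\langle w_j,x\rangle)\,v+\tilde\tau'(\langle w_j,x\rangle)\langle w_j,v\rangle\,x\big).$$
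Thus $\|J\|^2\le C_\delta(1/d+\|W\|^2/N)$. The gradient of $\tilde\varphi^\top A\tilde\varphi$ has norm at most $2\sqrt b\,\|J\|$. The Poincaré inequality on the sphere of radius $\sqrt d$ gives
$$\operatorname{Var}_x(\tilde\varphi^\top A\tilde\varphi)\le8b\,C_\delta\big(1/d+\|W\|^2/N\big).$$
Finally, $\mathbb E\|W\|^2\le(\mathbb E\|WW^\top\|_F^2)^{1/2}\le(N+N^2/d)^{1/2}=o(N)$. Let $d\to\infty$, then $\delta\to0$. $\square$

## B Proofs of main results

### B.1 Proof of Theorem 1: Spectrum of the tangent features

Suppose first that $\ell=2$. Before the trace is removed, $\Psi_wa$ is the matrix $(aw^\top+wa^\top)/\sqrt2$. Hence $S$ is the compression, to the hyperplane of traceless matrices, of the operator
$$A\mapsto W^\top W\,A+A\,W^\top W$$
on symmetric matrices. The eigenvalues of this operator are $u_i+u_j$ for $i\le j$, where the $u_i$ are the eigenvalues of $W^\top W$. Since $N/d\to\psi/2$, the empirical law of the $u_i$ tends to $\pi_{\psi/2}$ (Marchenko & Pastur, 1967). Interlacing gives the result.

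Now let $\ell\ge3$. Write $D=D_\ell$ and $\Psi_j=\Psi_{w_j}$, and fix $z>0$. Let $R=(S+z)^{-1}$, and let $R_j$ be the same resolvent with neuron $j$ deleted. The difference $R_j-R$ is positive semidefinite, has rank at most $d$, and has norm at most $1/z$. Therefore
$$\|R_j-R\|_*\le d/z.\tag{8}$$
By Schur's lemma, $\mathbb ER=\bar vI$ for a scalar $\bar v\in(0,1/z]$. For symmetric $A$, define the $d\times d$ matrix $\mathcal M(A)=\mathbb E_w[\Psi_w^\top A\Psi_w]$, where $w$ is a fresh neuron.

*Step 1: Fluctuations in one neuron.* Differentiating in the $i$th coordinate of $w$ gives
$$(\partial_i\Psi_w)a=\sqrt\ell\,(\ell-1)\,\Pi\big(a\otimes e_i\otimes w^{\otimes(\ell-2)}\big).$$
The map $B\mapsto\Pi(B\otimes w^{\otimes(\ell-2)})$ on $d\times d$ matrices is a contraction. Hence $\sum_i(\partial_i\Psi_w)(\partial_i\Psi_w)^\top\preceq\ell^3I$, and
$$\sum_i\|\partial_i(\Psi_w^\top A\Psi_w)\|_F^2\le4\sum_i\|(\partial_i\Psi_w)^\top A\Psi_w\|_F^2\le4\ell^3\|A\|^2\|\Psi_w\|_F^2.$$
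The Poincaré inequality, applied entrywise, and Lemma 3 give
$$\mathbb E_w\|\Psi_w^\top A\Psi_w-\mathcal M(A)\|_F^2=O(\|A\|^2).\tag{9}$$

*Step 2: The matrix $\mathcal M(R)$ is nearly scalar.* By Schur's lemma and Lemma 3, $\mathbb E_w\Psi_w\Psi_w^\top=(1+o(1))(d/D)I$. The map $\mathcal M$ preserves positivity. Splitting $A$ into its positive and negative parts therefore gives, for large $d$,
$$\|\mathcal M(A)\|_F\le\|\mathcal M(A)\|_*\le(2d/D)\|A\|_*.$$
By (8), $\|\mathcal M(R)-\mathcal M(R_j)\|_F=O(d^2/D)$. The Efron–Stein inequality, applied entrywise, yields
$$\mathbb E\|\mathcal M(R)-\mathbb E\mathcal M(R)\|_F^2=O(Nd^4/D^2)=O(d^{3-\ell})=o(d).$$
This is the only place where $\ell\ge3$ is needed. Rotation invariance and Lemma 3 also give $\mathbb E\mathcal M(R)=\bar v\,\mathcal M(I)=(1+o(1))\bar vI$.

*Step 3: The fixed-point equation.* Let $X_j=\Psi_j^\top R_j\Psi_j$. Since $R_j$ is independent of $w_j$, (9) and Step 2 give $\mathbb E\|X_j-\bar vI\|_F^2=o(d)$. By the Woodbury identity,
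$$D-z\operatorname{tr}R=\sum_j\operatorname{tr}(\Psi_j^\top R\Psi_j)=\sum_j\operatorname{tr}\big(X_j(I+X_j)^{-1}\big).$$
Each summand is within $\sqrt d\,\|X_j-\bar vI\|_F$ of $d\bar v/(1+\bar v)$. Taking expectations and dividing by $D$, we get
$$z\bar v+\frac{\psi\bar v}{1+\bar v}=1+o(1).$$
So $\bar v$ tends to the solution of (1). By (8) and Efron–Stein, $\operatorname{tr}R/D$ has variance $O(Nd^2/D^2)\to0$. The Stieltjes transform of the spectrum of $S$ thus converges to that of $\pi_\psi$ on the negative half-line, which proves the theorem. $\square$

### B.2 Proof of Theorem 2: Approximation error

We prove the theorem together with its regularized version, which is needed for Theorem 3.

**Proposition 1.** *Assume (2) and (3), fix $\kappa>0$, and let $s=\kappa/n$. Then*
$$\tfrac1n\operatorname{tr}(I-Q_s)\to F(\kappa),\qquad\eta^2+\langle f_\star,Q_sf_\star\rangle\to\mathcal E(\kappa).$$

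*Proof of Theorem 2 and Proposition 1.* For the theorem, take $s=0$.

*Step 1: Reduction to a trace.* If $k<\ell$ is learnable, Lemma 1 gives $\Lambda_k\ge c\,d^{-(\ell-1)}$ for some $c>0$. Since $s+b/p=O(1/m)$, Lemma 4 and (2) give $\mathbb E\rho_k(s)\to0$. For $s=0$, use $Q_0\preceq Q_{1/p}$.

On absent degrees, $Q_s$ is the identity. For $k>\ell$, the rank of $T$ gives $1-\rho_k(s)\le p/D_k$. When $s=\kappa/n$, Lemma 4 also gives $1-\mathbb E\rho_k(s)\le bn/(\kappa D_k)$. Thus $1-\mathbb E\rho_k(s)=O(m/D_{\ell+1})\to0$, uniformly in $k>\ell$.

By (7) and $0\preceq Q_s\preceq I$, both $\|Q_sf_{\rm lo}\|$ and $\|(I-Q_s)f_{\rm hi}\|$ tend to $0$. With $v=P_\ell f_\star$, it follows that
$$\langle f_\star,Q_sf_\star\rangle=\beta_{\rm hi}+\langle v,Q_sv\rangle+o_{\mathbb P}(1).$$
Rotating all neurons by an independent uniform $U\in SO(d)$ preserves their law and the value of $\rho_\ell(s)$. Given $W$, the function $U\mapsto\langle U^{\otimes\ell}v,Q_sU^{\otimes\ell}v\rangle$ is $2\ell\|v\|^2$-Lipschitz. Its mean is $\rho_\ell(s)\|v\|^2$ by Schur's lemma, and its variance is $O(1/d)$. Therefore
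$$\langle f_\star,Q_sf_\star\rangle=\beta_{\rm hi}+\beta_\ell\,\rho_\ell(s)+o_{\mathbb P}(1).\tag{10}$$

Steps 2 and 3 treat Theorem 2 and the case $\omega<\infty$. In both, $d^{\ell-1}\ll p=O(d^\ell)$.

*Step 2: The critical block.* We claim that, for $z>0$,
$$\tfrac1p\operatorname{tr}\big(\Gamma_\ell(\Gamma_\ell+z)^{-1}\big)\to g(z).\tag{11}$$
If $\psi=0$, apply Lemma 2 to $\Gamma_\ell=\Gamma_{>\ell-1}-\Gamma_{>\ell}$. It gives $\mathbb E\|\Gamma_\ell-\chi I\|_F^2=o(p)$, which proves (11).

If $\psi>0$, Lemma 3 shows that $P_\ell\Phi$ is within $o(\sqrt p)$ of $\mu_{\ell-1}[\Psi_{w_1},\dots,\Psi_{w_N}]$ in Frobenius norm. By the Hoffman–Wielandt inequality, so are their vectors of singular values. The function $u\mapsto u^2/(u^2+z)$ is Lipschitz, so (11) follows from Theorem 1.

*Step 3: The other degrees.* Fix $t>0$ and put $z=\zeta+t$. The matrix $\Gamma_{<\ell}$ has rank $O(d^{\ell-1})=o(p)$, so deleting it changes $(\Gamma+t)^{-1}$ by a matrix of rank $o(p)$ and norm at most $1/t$. Lemma 2 gives $\mathbb E\|\Gamma_{>\ell}-\zeta I\|_F^2=o(p)$ and $\mathbb E\|\Gamma_\ell\|_F^2=O(p)$. By the resolvent identity,
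$$\|(\Gamma+t)^{-1}-(\Gamma_\ell+z)^{-1}\|_F=o_{\mathbb P}(\sqrt p).$$
Now $I-Q_{t/p}=\Phi(\Gamma+t)^{-1}\Phi^*$. Cauchy–Schwarz and (11) therefore give
$$\rho_\ell(t/p)=1-\frac{\operatorname{tr}\big(\Gamma_\ell(\Gamma+t)^{-1}\big)}{D_\ell}\to1-\psi g(z),$$
$$\frac{\operatorname{tr}(I-Q_{t/p})}{p}=1-\frac tp\operatorname{tr}(\Gamma+t)^{-1}\to\frac{\zeta+t\,g(z)}{z}.$$
The left sides are monotone in $t$ and the limits are continuous. We may thus take $t=\kappa p/n\to\omega\kappa$. With (10), this proves the proposition for $0<\omega<\infty$.

For $0\le s\le t/p$, we have
$$0\le\rho_\ell(t/p)-\rho_\ell(s)\le\frac{\operatorname{tr}(Q_{t/p}-Q_0)}{D_\ell}\le\frac{t\operatorname{tr}(\Gamma+t)^{-1}}{D_\ell}\le\frac{\psi t}{\zeta}+o_{\mathbb P}(1).$$
Letting $t\downarrow0$ shows that $\rho_\ell(s)\to1-\psi g(\zeta)$ whenever $ps\to0$. This limit equals $\int\zeta(\zeta+\chi u)^{-1}d\nu(u)$, so (10) proves Theorem 2. It also proves the proposition for $\omega=0$, where $\operatorname{tr}(I-Q_s)/n\le p/n\to0$.

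*Step 4: The case $\omega=\infty$.* Here $b/p=o(s)$. By Lemma 4,
$$1-\mathbb E\rho_k(s)=(1+o(1))\frac{\Lambda_k}{s+\Lambda_k}$$
uniformly in $k$. Hence $\mathbb E\rho_\ell(s)\to r(\kappa)$, and
$$\tfrac1n\mathbb E\operatorname{tr}(I-Q_s)=(1+o(1))\sum_k\frac{\gamma_k}{\kappa+n\Lambda_k}.$$
Each term with $k<\ell$ is at most $D_k/n\to0$. The term $k=\ell$ tends to $\chi/(\kappa+\vartheta\chi)$. The remaining sum tends to $\zeta/\kappa$, because $n\Lambda_k\to0$ uniformly in $k>\ell$.

Deleting one neuron's summand changes $T$ by at most $b/N$ in nuclear norm, and so changes $Q_s$ by at most $b/(Ns)$. By Efron–Stein, both $\rho_\ell(s)$ and $\operatorname{tr}(I-Q_s)/n$ have variance $O(1/N)$. Together with (10), this completes the proof. $\square$

### B.3 Proof of Corollary 1: The loss at degree two

Let $z=\zeta/\chi$, let $v$ solve (1), and let $X,Y$ be independent with law $\pi_{\psi/2}$. We must show that $\mathbb E(z+X+Y)^{-1}>v$.

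Put $z'=z+\psi/(2(1+v))$. Then $2z'-z=1/v$, and $v$ solves (1) with $(z',\psi/2)$ in place of $(z,\psi)$. So $U=(z'+X)^{-1}$ and $V=(z'+Y)^{-1}$ both have mean $v$, and
$$B:=z+X+Y=\frac1U+\frac1V-\frac1v.$$
Since $U$ is nonconstant, $c=\mathbb EU^2/v^2>1$. For $h=UV/v$, independence gives $\mathbb Eh=v$ and $\mathbb E[Bh^2]=v(2c-c^2)$. The inequality $1/B\ge2h-Bh^2$ now yields
$$\mathbb E[1/B]\ge v\big(1+(c-1)^2\big)>v.\qquad\square$$

### B.4 Proof of Theorem 3: Test error

The function $F$ is smooth and tends to $0$ at infinity. By Proposition 1, it is nonnegative and nonincreasing. So (4) has a unique solution. Writing (4) as $\lambda=\kappa(1-F(\kappa))$ shows that
$$\frac{d\lambda}{d\kappa}=1-F(\kappa)-\kappa F'(\kappa)\ge\frac\lambda\kappa>0.\tag{12}$$
In particular, $\kappa$ is differentiable in $\lambda$. Put $s=\kappa/n$.

Let $\varphi_i=\varphi(x_i)$, and define
$$G=\big((\langle\varphi_i,\varphi_j\rangle)_{ij}+\lambda I\big)^{-1},\qquad\alpha=Gy,\qquad A=\lambda\Big(\lambda I+\sum_i\varphi_i\varphi_i^\top\Big)^{-1}.$$
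Then $\hat a=\sum_i\alpha_i\varphi_i$ and $0\preceq A\preceq I$. The subscript $-i$ means that sample $i$ is deleted, and $e_i=y_i-\hat f_{-i}(x_i)$ is the leave-one-out residual. The Schur complement and Sherman–Morrison formulas give
$$G_{ii}^{-1}=\lambda+\varphi_i^\top A_{-i}\varphi_i\in[\lambda,\lambda+b],\qquad A\varphi_i=\lambda G_{ii}A_{-i}\varphi_i,\tag{13}$$
$$\alpha_i=G_{ii}e_i,\qquad\hat a-\hat a_{-i}=\alpha_iA_{-i}\varphi_i.\tag{14}$$

Since $\|\alpha\|\le\|y\|/\lambda$, exchangeability bounds $\mathbb E\alpha_1^2$, hence also $\mathbb Ee_1^2$ and $\mathbb E\|\hat f_{-1}\|^2$. These bounds are uniform in the sample size, so $\mathbb E\|\hat f\|^2$ is bounded too. By (14),
$$\|\hat f-\hat f_{-i}\|\le\sqrt{b\|T\|}\;|\alpha_i|.\tag{15}$$
By Lemma 1 and Cauchy–Schwarz, the right side tends to $0$ in $L^1$, uniformly in the sample size.

*Step 1: $G_{11}\to1/\kappa$.* Let $\hat\kappa=\lambda+\operatorname{tr}(\Sigma A)$. The matrix $A_{-i}-A$ has rank at most one and norm at most $1$, and $\|\Sigma\|\to0$ in $L^1$. Lemma 5 therefore shows that, for any $H$ depending only on $W$ with $\|H\|\le1$,
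$$\varphi_i^\top HA_{-i}\varphi_i-\operatorname{tr}(\Sigma HA)\to0\quad\text{in }L^1.$$
Taking $H=I$ gives $G_{ii}^{-1}-\hat\kappa\to0$ in $L^1$. Since $I-A=\lambda^{-1}A\sum_i\varphi_i\varphi_i^\top$, (13) gives
$$\frac1n\operatorname{tr}\big(H(I-A)\big)=\frac1n\sum_iG_{ii}\,\varphi_i^\top HA_{-i}\varphi_i=\frac{\operatorname{tr}(\Sigma HA)}{\hat\kappa}+o_{\mathbb P}(1).$$

Choose $H=\Sigma(\Sigma+s)^{-1}$, and put $u=\operatorname{tr}(HA)/n\ge0$. By Proposition 1 and (4), the left side is $1-\lambda/\kappa-u+o_{\mathbb P}(1)$. Since $\Sigma H=\Sigma-sH$, the numerator on the right is $\hat\kappa-\lambda-\kappa u$. Rearranging,
$$(\lambda+\kappa u)\Big(\frac1{\hat\kappa}-\frac1\kappa\Big)\to0.$$
Hence $\hat\kappa\to\kappa$, as required.

*Step 2: The predictor has little mass at very high degrees.* As $n$ is polynomially bounded, we can fix $K_0$ with $n^2/D_{K_0+1}\to0$. We have $\|\hat a_{-1}\|^2\le\|y\|^2/\lambda$, and $y$ is independent of $W$. For $K\ge K_0$, Lemma 2 therefore gives
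$$\mathbb E\big[\|O_K\|_F\,\|\hat a_{-1}\|^2\big]/p=O\big(n/\sqrt{D_{K+1}}\big)\to0.$$
Since $\|P_{>K}f_a\|^2=a^\top\Gamma_{>K}a/p$, it follows that
$$\min(\zeta_K,\zeta_K')\frac{\mathbb E\|\hat a_{-1}\|^2}{p}-o(1)\le\mathbb E\|P_{>K}\hat f_{-1}\|^2\le\max(\zeta_K,\zeta_K')\frac{\mathbb E\|\hat a_{-1}\|^2}{p}+o(1).$$
The left inequality with $K=K_0$ shows that $\mathbb E\|\hat a_{-1}\|^2=O(p)$. The right inequality then gives
$$\lim_{K\to\infty}\limsup_d\ \mathbb E\|P_{>K}\hat f_{-1}\|^2=0.\tag{16}$$

*Step 3: Uniform integrability.* We claim that
$$\lim_{M\to\infty}\limsup_d\ \mathbb E\big[\alpha_1^2\,\mathbf 1\{|\alpha_1|>M\}\big]=0.\tag{17}$$
By (13) and (14), the same then holds for $e_1$.

Let $Y=1+\|\hat f_{-1}\|$, and split $e_1=y_1-P_{\le K}\hat f_{-1}(x_1)-P_{>K}\hat f_{-1}(x_1)$. If $|\alpha_1|>LY$, the largest of these three terms exceeds $\lambda LY/3$ in absolute value. Apply hypercontractivity to the middle term, conditionally on $\hat f_{-1}$, to obtain
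$$\mathbb E\big[\alpha_1^2\mathbf 1\{|\alpha_1|>LY\}\big]\le\frac9{\lambda^2}\Big(\mathbb E\big[y_1^2\mathbf 1\{|y_1|>\lambda L/3\}\big]+\frac{9C_K\,\mathbb EY^2}{\lambda^2L^2}+\mathbb E\|P_{>K}\hat f_{-1}\|^2\Big).$$
By (16) and uniform integrability of $y_1^2$, the limsup of this bound can be made arbitrarily small by choosing $K$ and then $L$.

It remains to treat the event $M<|\alpha_1|\le LY$. If $L\sqrt{b\|T\|}\le1/2$, then on this event (15) gives $1+\|\hat f\|\ge Y/2>M/(2L)$. So the event is contained in
$$\mathcal B=\big\{L\sqrt{b\|T\|}>1/2\big\}\cup\big\{1+\|\hat f\|>M/(2L)\big\},$$
which has probability $o(1)+O(L^2/M^2)$. Since $\mathcal B$ is symmetric in the samples,
$$\mathbb E[\alpha_1^2\mathbf 1_{\mathcal B}]=\tfrac1n\mathbb E[\|\alpha\|^2\mathbf 1_{\mathcal B}]\le\lambda^{-2}\,\mathbb E[y_1^2\mathbf 1_{\mathcal B}].$$
This tends to $0$ as $d\to\infty$ and then $M\to\infty$, proving (17).

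*Step 4: The training objective.* Let $\mathcal L_n(\lambda)=y^\top Gy/n$. We show that $\mathcal L_n(\lambda)\to\mathcal E(\kappa)/\kappa$.

Let $a_\star$ minimize $\|f_a-f_\star\|^2+s\|a\|^2$, and put $\delta_i=y_i-f_{a_\star}(x_i)$. Then $s\|a_\star\|^2\le\|f_\star\|^2$, the moment $\mathbb E\delta_1^2$ is bounded, and
$$\mathbb E[\delta_1\varphi_1\mid W]=sa_\star,\qquad\mathbb E[\delta_1y_1\mid W]=\eta^2+\langle f_\star,Q_sf_\star\rangle.$$
The identity $y^\top Gy=\sum_i\alpha_i\delta_i+\langle\hat a,a_\star\rangle$ gives
$$\mathbb E[\mathcal L_n\mid W]=\mathbb E[\alpha_1\delta_1\mid W]+\tfrac1n\mathbb E[\langle\hat a,a_\star\rangle\mid W].$$
By Steps 1 and 3, $\alpha_1-e_1/\kappa\to0$ in mean square. Given $W$, sample $1$ is independent of $\hat a_{-1}$, so
$$\mathbb E[e_1\delta_1\mid W]=\eta^2+\langle f_\star,Q_sf_\star\rangle-s\,\mathbb E[\langle\hat a_{-1},a_\star\rangle\mid W].$$
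As $s/\kappa=1/n$, we obtain
$$\mathbb E[\mathcal L_n\mid W]=\frac{\eta^2+\langle f_\star,Q_sf_\star\rangle}{\kappa}+\frac1n\mathbb E[\langle\hat a-\hat a_{-1},a_\star\rangle\mid W]+o_{\mathbb P}(1).$$
By (14) and $\|a_\star\|=O(\sqrt n)$, the second term is $O(n^{-1/2})$ in $L^1$. By Proposition 1, the first tends to $\mathcal E(\kappa)/\kappa$.

We now remove the conditional expectation. Deleting sample $i$ decreases $y^\top Gy$ by $\Delta_i=G_{ii}e_i^2$. Let $\mathbb E_i$ denote expectation given $W$ and the first $i$ samples. Then
$$\mathcal L_n-\mathbb E[\mathcal L_n\mid W]=\frac1n\sum_i(\mathbb E_i-\mathbb E_{i-1})\Delta_i.$$
Truncating $\Delta_i$ at level $M$ bounds the $L^1$ norm of this martingale by $M/\sqrt n+2\mathbb E[\Delta_1\mathbf 1\{\Delta_1>M\}]$. By Step 3, the martingale tends to $0$.

*Step 5: The leave-one-out error.* The functions $\mathcal L_n$ are convex in $\lambda$ and converge pointwise, in probability, to a differentiable function. Comparing derivatives with difference quotients shows that the derivatives converge as well. Since $\|\alpha\|^2/n=-\mathcal L_n'(\lambda)$, (12) gives
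$$\frac{\kappa^2\|\alpha\|^2}{n}\to-\kappa^2\frac{d}{d\lambda}\frac{\mathcal E(\kappa)}{\kappa}=\mathcal R(\lambda).$$
By Steps 1 and 3, $\mathbb E|e_1^2-\kappa^2\alpha_1^2|\to0$. Hence $\frac1n\sum_ie_i^2\to\mathcal R(\lambda)$.

*Step 6: From leave-one-out error to test error.* Let $c_M(u)=\min(u^2,M^2)$. With $(x,y)$ a fresh sample, put
$$Z_i=c_M(e_i)-\mathbb E_{x,y}\,c_M\big(y-\hat f_{-i}(x)\big).$$
Let $Z_1'$ be $Z_1$ computed with sample $2$ also deleted. It does not depend on sample $2$, whereas $Z_2$ has mean zero given $W$ and the other samples. So $\mathbb E[Z_1'Z_2]=0$. Since $c_M$ is $2M$-Lipschitz and $|Z_2|\le M^2$, (15) gives
$$|\mathbb E[Z_1Z_2]|\le4M^3\,\mathbb E\|\hat f_{-1}-\hat f_{-1,-2}\|\to0.$$
Thus $\frac1n\sum_iZ_i\to0$ in mean square. Removing the truncation changes this average by at most $2\mathbb E(e_1^2-M^2)_+$ in $L^1$, which is controlled by Step 3. Together with Step 5, this gives
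$$\eta^2+\frac1n\sum_i\|\hat f_{-i}-f_\star\|^2\to\mathcal R(\lambda).$$
Finally, (15) gives $\frac1n\sum_i\|\hat f-\hat f_{-i}\|^2\le b\|T\|\,\|\alpha\|^2/n\to0$. We may therefore replace each $\hat f_{-i}$ by $\hat f$, which proves the theorem. $\square$

### B.5 Proof of Corollary 2: Double descent

If $\omega=0$, then $F=0$ and $\mathcal E=\eta^2+\varepsilon_\infty$, so (A) is immediate.

Let $0<\omega\le1$. Since $\operatorname{tr}\Gamma_\ell/p\to\chi$, Jensen's inequality and (11) give $g(z)\le\chi/(\chi+z)<1$. Hence $F(\kappa)<\omega\le1$ for all $\kappa>0$. The function $\kappa(1-F(\kappa))$ is then positive and increasing, so $\kappa\to0$ as $\lambda\downarrow0$. Because $\zeta>0$, both $F$ and $\mathcal E$ are smooth at $0$, with $F(0)=\omega$ and $\mathcal E(0)=\eta^2+\varepsilon_\infty$. The numerator of $\mathcal R$ tends to $\eta^2+\varepsilon_\infty$, and its positive denominator tends to $1-\omega$. This proves (A) and (B).

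In case (C), $\mathcal E$ is constant and equal to $\eta^2+\varepsilon_\infty$, and
$$F(\kappa)=\frac{\omega(\chi+\zeta)}{\chi+\zeta+\omega\kappa},\qquad F+\kappa F'=\frac{F^2}{\omega}.$$
As $\lambda\downarrow0$, the solution of (4) tends to the positive root of $F(\kappa)=1$. The denominator of $\mathcal R$ therefore tends to $1-1/\omega$. $\square$
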